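\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}

\title{Decay Rate Limits of Supervisory Control under Markovian Communication Delays: Number of Modes and Entropy Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how fast a networked control loop can be made by a supervisor that switches static gains according to the current delay mode. Fix a controllable and observable linear plant and a delay range $[h,2h]$. Let the mode follow a Markov chain with at most $M$ states and entropy production rate at most $\Sigma$. We prove that the mean-square decay rate, optimized over the gains and over all such networks, is of order $\min\{M/h,\Sigma\}$, up to an additive term $O(1+\ln M)$. The upper bound holds for every network. The lower bound is attained on a constructed network with fast jitter and narrow delay intervals. It follows that the least number of modes needed to stabilize an exponentially unstable plant grows linearly in $h$, that reversible networks need at least exponentially many, and that no number of modes suffices for large $h$ if only an average dwell-time is known. In the almost sure sense, two load regimes with sufficiently fast jitter among suitable narrow delay intervals already give any decay rate.
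\end{abstract}

\end{frontmatter}

\section{Introduction}

When a feedback loop is closed over a shared network, the measurements arrive with a delay that depends on the route and the load. Demirel, Briat and Johansson~\cite{DBJ} observed that recorded delays fluctuate around a level that jumps from time to time. They proposed to divide the delay range into $M$ modes and to assign a static gain to each mode. They derived matrix inequalities that guarantee a given decay rate, both under average dwell-time switching~\cite{HeM} and under Markovian switching, and they compared partitions and transition rates numerically. Sufficient conditions of this kind leave a basic question open: how much can the architecture achieve, and which property of the network decides it?

For given gains, mean-square stability under switching delays can be characterized by operators or functionals on the history space~\cite{SBO,Cov}, but these do not tell what the best gains achieve. Limits of that type are known for constant delays~\cite{MiM}, and constant gains on several delayed outputs cannot stabilize every minimal plant~\cite{KNMM}. On the positive side, a rapidly varying delay acts as a distributed delay and may stabilize a loop~\cite{MVN,KaM}. Act-and-wait control~\cite{Ins} handles long delays by turning the feedback on and off. The work closest to our design is that of Zhang and Fridman~\cite{ZhF}, who obtain fixed-time static output feedback under large, known, slowly varying delays. Such schemes use gains that are prescribed functions of time. A mode-dependent gain has no clock other than the Markov chain, and that clock is poor. A passage time through $M$ states has relative standard deviation at least $M^{-1/2}$~\cite{AlS}, and precision costs entropy production~\cite{BaS,ChL}. One would therefore expect a design whose residual is proportional to its timing error to reach a rate of order $(\ln M)/h$ only.

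In this paper, we show that the best rate is linear in $M$, and that this growth requires the network to be irreversible in time. Let the plant be minimal, of order $n$ and with spectral abscissa $\lambda$. Let $\alpha^{*}$ be the supremum of the mean-square decay rate over all gains and all networks with delays in $[h,2h]$, at most $M$ modes and entropy production rate at most $\Sigma$. Our main result, Theorem~\ref{thm:main}, states that for every $\varepsilon>0$ and $h\geq h_0>0$,
\begin{equation}\label{eq:main}
c_{*}\min\Big\{\frac{M}{nh},\Sigma\Big\}-4\lambda_{+}-\omega(h)\;\leq\;\alpha^{*}\;\leq\;-\lambda+\min\Big\{\frac{40nM}{h},\;(1+\varepsilon)\Big(\frac{\Sigma}{4}+\frac{\ln M}{h}\Big)+\omega(h)\Big\}.
\end{equation}
Here $c_{*}>0$ is an absolute constant, and $\omega(h)=c_0\ln(2+h)/h$ with $c_0$ depending only on the plant, $h_0$ and $\varepsilon$. The upper bound comes from the characteristic function of the first moment. The lower bound uses both time scales of the delay trace in~\cite{DBJ}. Fast jitter gives access to several past outputs, and slow changes of regime turn the feedback on and off. We choose the gains so that, after averaging over the jitter, the state is annihilated exactly for a whole range of switching times. The design then fails only on a large deviation of the clock. It requires narrow delay intervals and high jitter rates, which we do not restrict.

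Section~2 treats deterministic switching. It bounds the decay rate under an average dwell-time and constructs the annihilating gains. Section~3 treats Markovian switching. The upper bound is proved in Section~3.2, and the lower bound and an almost sure result in Section~3.3. Section~4 gives an explicit example, and Section~5 concludes.

\emph{Notation:} We write $\mathbb{C}_{+}$ for the closed right half-plane and $\mathrm{a}(p)$ for the largest real part of a zero of a polynomial $p$. The largest real part of an eigenvalue of $A$ is $\lambda$, and $\lambda_{+}=\max\{\lambda,0\}$. The letter $c$ denotes positive constants that may change from line to line.

\section{Deterministic Switched Systems}

\subsection{System Modeling}

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, with $x\in\mathbb{R}^{n}$. The state feedback setting of~\cite{DBJ} corresponds to $C=I$. Each mode $i\in\{1,\dots,M\}$ has a gain $K_i$ and a closed delay interval $I_i\subset[h,H]$, where $h>0$. For a mode signal $\sigma$, the closed loop is
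\begin{equation}\label{eq:loop}
\dot x(t)=Ax(t)+BK_{\sigma(t)}Cx\big(t-\tau(t)\big),\qquad \tau(t)\in I_{\sigma(t)} .
\end{equation}
The delay is measurable and otherwise arbitrary, and the initial function is continuous on $[-H,0]$. We put $\|x_t\|=\max_{t-H\leq v\leq t}|x(v)|$.

\begin{defi}
Let $\mathcal{S}[\tau_a]$ be the set of mode signals with at most $N_0+T/\tau_a$ jumps in every interval of length $T$, for a fixed $N_0>0$. System~\eqref{eq:loop} has decay rate $\alpha\in\mathbb{R}$ over $\mathcal{S}[\tau_a]$ if there is $c$ such that $|x(t)|\leq ce^{-\alpha t}\|x_0\|$ for all such signals, all delays and all initial functions.
\end{defi}

\subsection{Decay Rate Analysis Using Characteristic Quasi-Polynomials}

Our upper bounds rest on two facts about real quasi-polynomials
\begin{equation}\label{eq:chi}
\chi(s)=p(s)+\sum_{k=1}^{J}q_k(s)e^{-\theta_k s},\qquad p\text{ monic},\quad \deg q_k<\deg p=N,\quad \theta_k\geq h,
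\end{equation}
where $J\geq1$, the $\theta_k$ are distinct, and some $q_k$ may vanish. If $\chi$ has no zero in $\mathbb{C}_{+}$, then $|\chi(s)|\geq c(1+|s|)^{N}$ there. The first fact is a classical analogue of Laguerre's theorem.

\begin{lem}\label{lem:pr}
If $\chi$ has no zero in $\mathbb{C}_{+}$ and the exponents $\theta_k$ that occur in it are at most $S$, where $S>0$, then $\re(\chi'/\chi)\geq-S/2$ on $\mathbb{C}_{+}$.
\end{lem}

\pf The function $\Theta(s)=e^{-Ss}\chi(-s)/\chi(s)$ is holomorphic and bounded on $\mathbb{C}_{+}$, and it has modulus one on the imaginary axis. Hence $|\Theta|\leq1$ on $\mathbb{C}_{+}$. On the axis, the derivative of $\ln|\Theta|$ in the real direction is therefore nonpositive. This derivative equals $-S-2\re(\chi'/\chi)$. Since $\re(\chi'/\chi)$ is bounded and harmonic, the inequality extends to $\mathbb{C}_{+}$.\epf

\begin{prop}\label{prop:shift}
If $\chi$ has no zero in $\mathbb{C}_{+}$, then $\mathrm{a}(p)\leq(35N+4\ln J)/h$.
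\end{prop}

\pf Rescale so that $h=1$, and put $S=2N^2J$.

\emph{Step 1: removing the long delays.} We adapt Fej\'er's device for lacunary polynomials~\cite{Fej}. Suppose that the largest exponent $\theta$ occurring in $\chi$ exceeds $S$. By Lemma~\ref{lem:pr}, $\chi+\chi'/\theta$ has no zero in $\mathbb{C}_{+}$. It has the form~\eqref{eq:chi} with $\tilde p=p+p'/\theta$ in place of $p$. The degree of the coefficient of $e^{-\theta s}$ drops, and no other degree rises. After at most $NJ$ such operations, no exponent exceeds $S$.

We have $p=\sum_{k=0}^{N}(-1/\theta)^k\tilde p^{(k)}$. If $\re s\geq\mathrm{a}(\tilde p)+2N/\theta$, then $|\tilde p^{(k)}(s)/\tilde p(s)|\leq(\theta/2)^k$, so $|p(s)/\tilde p(s)-1|<1$ and $p(s)\neq0$. Each operation thus lowers $\mathrm{a}(p)$ by at most $2N/S$, and together they lower it by at most $1$. It remains to show that $\gamma:=\mathrm{a}(p)\leq34N+4\ln J$ when all exponents lie in $[1,S]$. We may assume $\gamma\geq1$.

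\emph{Step 2: comparing logarithmic derivatives.} Put $\Phi=S+\chi'/\chi$, $E=p'/p-\chi'/\chi$ and $p^{\#}(s)=p(s+2\gamma)$. For $s\in\mathbb{C}_{+}$ and each zero $\mu$ of $p$, we have $|s+2\gamma-\mu|\geq\max\{1,|s-\mu|\}$. Hence $|p/p^{\#}|\leq1$ and $|p'/p^{\#}|\leq N$. Lemma~\ref{lem:pr} gives $\re\Phi\geq S/2\geq N$, and so $|S/\Phi-1|\leq1$. Therefore
\[
\Omega:=\frac{pE}{p^{\#}\Phi}=\frac{p'}{p^{\#}\Phi}+\frac{p}{p^{\#}}\Big(\frac{S}{\Phi}-1\Big)
\]
is holomorphic on $\mathbb{C}_{+}$, with $|\Omega|\leq2$. The numerator of $pE=(p'\chi-p\chi')/\chi$ has exponents at least $1$ and degrees below $2N$. So $e^{s}\Omega$ is bounded on $\mathbb{C}_{+}$, and the Phragm\'en--Lindel\"of principle gives $|\Omega(s)|\leq2e^{-\re s}$.

\emph{Step 3: counting zeros.} Let $\mu_1,\dots,\mu_N$ be the zeros of $p$, with $\re\mu_1=\gamma$, and let $d_j=|\mu_j-\mu_1|$. On the circle $|s-\mu_1|=r$,
\[
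|p^{\#}/p|\leq\prod_{j}\big(1+2\gamma/|r-d_j|\big).
\]
The mean of $\ln(1+2\gamma/|r-d_j|)$ over $r\in(0,\gamma/2)$ is largest for $d_j=\gamma/4$, where it equals $9\ln9-8\ln8<\ln24$. Hence there is $r\in(0,\gamma/2)$ such that $|p^{\#}/p|\leq Y:=24^N$ on the circle. There we have $|E|\leq\epsilon|\Phi|$ with $\epsilon=2Ye^{-\gamma/2}$, and
\[
|\Phi|\leq S+NY+|E|\leq SY+\epsilon|\Phi| .
\]
If $\epsilon\leq1/2$, then $|E|\leq2\epsilon SY$. The integral of $E/(2\pi\mathrm{i})$ over the circle counts the zeros of $p$ inside it, so $1\leq\gamma\epsilon SY$. This means that $e^{\gamma/2}\leq2\gamma SY^2$, which is also true if $\epsilon>1/2$. Since $2\gamma\leq3e^{\gamma/4}$ and $6N^2\leq e^{2N}$, we obtain $e^{\gamma/4}\leq J(576e^2)^N$. Thus $\gamma\leq34N+4\ln J$.\epf

An average dwell-time allows the mode to stop changing. This gives a limit that is independent of $M$.

\begin{cor}\label{cor:adt}
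If~\eqref{eq:loop} has decay rate $\alpha$ over $\mathcal{S}[\tau_a]$, then $\lambda+\alpha\leq40n/\bar h$, where $\bar h=\max\bigcup_iI_i$.
\end{cor}

\pf Keep the delay equal to $\bar h$ in a fixed mode $i$. For $\alpha'<\alpha$, the function $\det\big((s-\alpha')I-A-BK_iCe^{-(s-\alpha')\bar h}\big)$ has no zero in $\mathbb{C}_{+}$. Apply Proposition~\ref{prop:shift} with $N=J=n$ and with $\bar h$ in place of $h$.\epf

\subsection{Output-Feedback Controller Design}\label{sec:gate}

We now assume that $(A,B,C)$ is minimal, and design a feedback pulse that annihilates the state even if it is badly timed. Let $\psi(s)=\det(sI-A)$.

\begin{defi}
Delays $0<\theta_1<\dots<\theta_{4n}$ are \emph{regular} if $\theta_{3n}<2\theta_1$ and
\begin{itemize}
\item[(R1)] the entire functions $e^{-\theta_js}$, $j\leq3n$, are linearly independent modulo $\psi^3$;
\item[(R2)] the matrices $Ce^{-A\theta_j}$, $j>3n$, have trivial common kernel.
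\end{itemize}
\end{defi}

Conditions (R1) and (R2) hold if each of the two groups is equally spaced with a step $\delta$ such that $\delta\|A\|<\pi$. Indeed, $s\mapsto e^{-\delta s}$ is then injective near the spectrum of $A$. So (R1) reduces to Hermite interpolation, and the pair $(C,e^{-A\delta})$ is observable. By analyticity, (R1) and (R2) hold for almost all delays. Given regular delays, we fix $d>0$ such that
\begin{equation}\label{eq:tstar}
t_{*}:=\theta_{3n}+2d\leq\min\{\theta_{3n+1},2\theta_1\}.
\end{equation}

\begin{thm}\label{thm:gate}
For a minimal plant and regular delays, there are real matrices $G_1,\dots,G_{4n}$ with the following property. Let $g:[0,t_{*}]\to[0,1]$ be measurable and equal to one on $[d,t_{*}-d]$. Then, for every $\xi\in\mathbb{R}^n$, the solution of
\begin{equation}\label{eq:avg}
\dot{\bar x}(t)=A\bar x(t)+g(t)\sum_{j=1}^{4n}BG_jC\bar x(t-\theta_j),\qquad \bar x(t)=e^{At}\xi\ \text{ for }t\leq0,
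\end{equation}
satisfies $\bar x(t_{*})=0$.
\end{thm}

\pf \emph{Step 1: an observable cascade.} For an eigenvalue $\mu$ of $A$, consider the map $v\mapsto BFv$ from $\ker(A-\mu I)$ to $\mathbb{C}^n/\operatorname{ran}(A-\mu I)$. The two spaces have the same dimension, and $B$ maps onto the second one by controllability. The determinant of this map is thus a nonzero polynomial in the entries of $F$. Choose a real $F$ for which the map is injective for every $\mu$. Then the pair
\[
\mathcal{C}=\begin{bmatrix}C&0\end{bmatrix},\qquad \mathcal{A}=\begin{bmatrix}A&BF\\0&A\end{bmatrix}
\]
is observable. Indeed, an eigenvector $\operatorname{col}(z,v)$ of $\mathcal{A}$ has $v=0$ by the choice of $F$, and then $Cz\neq0$.

\emph{Step 2: the gains.} Put $R=(sI-A)^{-1}$ and $Z=RBFR$, so that $\operatorname{col}(Z,R)$ is the second block column of $(sI-\mathcal{A})^{-1}$. Observability gives a B\'ezout identity $Y(sI-\mathcal{A})+V\mathcal{C}=I$. Multiplying it by this column, we find real polynomial matrices $V_1,V_2,Y_1,Y_2$ with
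\[
V_1CZ=Z-Y_1,\qquad V_2CZ=R-Y_2 .
\]
Likewise, controllability gives a real polynomial matrix $U$ such that $R+RBU$ is polynomial. Put $V_3=(sI-A)(V_1+V_2)-BFV_2$ and $G_{*}=UV_3-FV_2$. Then
\[
Q:=V_3CZ=I+BFY_2-(sI-A)(Y_1+Y_2)
\]
is polynomial, and so are
\[
FR+G_{*}CZ=FY_2+UQ,\qquad R+RB(FR+G_{*}CZ)=(R+RBU)Q+Y_1+Y_2 .
\]
By (R1), there is a unique $G(s)=\sum_{j\leq3n}G_je^{-\theta_js}$ congruent to $G_{*}$ modulo $\psi^3$. Its coefficients are real by uniqueness. Since $\psi R$ is polynomial,
\begin{equation}\label{eq:entire}
W:=FR+GCZ\quad\text{and}\quad R+RBW\quad\text{are entire.}
\end{equation}
By (R2), we can choose the remaining gains so that
\begin{equation}\label{eq:F}
\sum_{j=1}^{4n}G_jCe^{-A\theta_j}=F .
\end{equation}

\emph{Step 3: a response of finite duration.} Let $g_0=g$ on $[0,d]$ and $g_0=1$ on $(d,\infty)$. Let $z$ solve $\dot z=Az+g_0(t)BFe^{At}\xi$, with $z=0$ for $t\leq0$, and put
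\[
\tilde u(t)=g_0(t)Fe^{At}\xi+\sum_{j\leq3n}G_jCz(t-\theta_j).
\]
Let $\tilde x$ be the response of the plant to $\tilde u$, with $\tilde x(t)=e^{At}\xi$ for $t\leq0$. Define the entire functions
\[
\beta(s)=\int_0^d(1-g(t))e^{-st}e^{At}\xi\,dt,\qquad \zeta(s)=\xi-(sI-A)\beta(s).
\]
The Laplace transform of $g_0(t)e^{At}\xi$ is $R\zeta$. Hence the transforms of $\tilde u$ and $\tilde x$ are $W\zeta$ and $\beta+(R+RBW)\zeta$, which are entire by~\eqref{eq:entire}. For $t>d+\theta_{3n}=t_{*}-d$, both $\tilde u$ and $\tilde x$ are exponential polynomials. As their transforms have no poles, both vanish for $t>t_{*}-d$.

\emph{Step 4: verification.} For $t\leq\theta_1$ we have $\tilde x(t)=e^{At}\xi+z(t)$. For $0\leq t\leq t_{*}$, condition~\eqref{eq:tstar} gives $t-\theta_j\leq\theta_1$ for all $j$, and $t-\theta_j\leq0$ for $j>3n$. By~\eqref{eq:F},
\[
\sum_{j=1}^{4n}G_jC\tilde x(t-\theta_j)=Fe^{At}\xi+\sum_{j\leq3n}G_jCz(t-\theta_j).
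\]
On $[0,d]$ the last sum vanishes because $d<\theta_1$, so $g$ times this expression is $\tilde u$. On $(d,t_{*}]$ the expression equals $\tilde u$, and $g\tilde u=\tilde u$. Thus $\tilde x$ solves~\eqref{eq:avg} on $[0,t_{*}]$, and $\bar x(t_{*})=\tilde x(t_{*})=0$.\epf

\section{Stochastic Switched Systems}

\subsection{System Model}

From now on, the mode $\sigma(t)$ in~\eqref{eq:loop} is an irreducible Markov chain with generator $\Pi=[\pi_{ij}]$, transition matrix $P(t)=e^{\Pi t}$ and invariant law $\pi^{\infty}$. A \emph{network} consists of $\Pi$ and the intervals $I_i$. With the stationary flows $f_{ij}=\pi^{\infty}_i\pi_{ij}$, its \emph{entropy production rate} is
\[
\Sigma(\Pi)=\sum_{i<j}(f_{ij}-f_{ji})\ln\frac{f_{ij}}{f_{ji}}\in[0,\infty].
\]
A term is zero if both flows vanish, and infinite if exactly one does. The rate is zero if and only if the chain is reversible. All birth--death chains are reversible, and so are all chains with two modes, such as those tabulated in~\cite{DBJ}.

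\begin{defi}
System~\eqref{eq:loop} has mean-square decay rate $\alpha\in\mathbb{R}$ if there is $c$ such that $\E|x(t)|^2\leq ce^{-2\alpha t}\|x_0\|^2$ for all initial functions, all initial modes and all measurable delay processes with $\tau(t)\in I_{\sigma(t)}$. We denote by $\alpha^{*}(M,\Sigma,h)$ the supremum of such $\alpha$ over all gains and all networks that have at most $M$ modes, satisfy $\Sigma(\Pi)\leq\Sigma$, and have pairwise disjoint delay intervals of positive length contained in $[h,2h]$.
\end{defi}

Disjointness ensures that the supervisor can read the mode from the delay. The intervals need not cover $[h,2h]$.

\subsection{Decay Rate Analysis Using the First Moment}

\begin{thm}\label{thm:upper}
Consider any plant, any network with $M$ modes and delays in $[h,H]$, and any gains. If~\eqref{eq:loop} has mean-square decay rate $\alpha$, then
\begin{equation}\label{eq:upM}
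\lambda+\alpha\leq\frac{40nM}{h}.
\end{equation}
Moreover, for every $\varepsilon>0$ there is a constant $c$, depending only on $n$ and $\varepsilon$, such that
\begin{equation}\label{eq:upS}
\lambda+\alpha\leq(1+\varepsilon)\Big[\frac{\Sigma(\Pi)}{4}+\frac1h\ln\Big(M\frac Hh\big(1+h\|A\|\big)\Big)\Big]+\frac ch .
\end{equation}
\end{thm}

\pf \emph{Step 1: the first moment.} Fix $h_i\in I_i$ and take $\tau(t)=h_{\sigma(t)}$. Consider the time-invariant system
\begin{equation}\label{eq:moment}
\dot m_i(t)=Am_i(t)+\sum_j\pi_{ji}m_j(t)+BK_iC\sum_jP_{ji}(h_i)m_j(t-h_i),\qquad i=1,\dots,M .
\end{equation}
Equations of this form appear in the theory of positive Markov jump systems~\cite{ZHZ}. We show that every solution of~\eqref{eq:moment} is $O(e^{-\alpha t})$.

Given a continuous history $(m_j)$ on $[-H,0]$, let $x^l$ solve~\eqref{eq:loop} with initial mode $l$ and initial function $x^l(v)=\sum_jP_{jl}(-v)m_j(v)$. For $t\geq0$ define
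\[
m_i(t)=\sum_l\E_l\big[x^l(t)\ind\{\sigma(t)=i\}\big],
\]
which agrees with the history at $t=0$. By Dynkin's formula, these functions satisfy~\eqref{eq:moment} provided that
\[
\sum_l\E_l\big[x^l(t-h_i)\ind\{\sigma(t)=i\}\big]=\sum_jP_{ji}(h_i)m_j(t-h_i).
\]
For $t\geq h_i$, this is the Markov property at time $t-h_i$. For $t<h_i$, it follows from $P(h_i-t)P(t)=P(h_i)$. The claim now follows from the Cauchy--Schwarz inequality.

Let $\alpha'<\alpha$, and let $\chi(s)$ be the characteristic determinant of~\eqref{eq:moment} evaluated at $s-\alpha'$. It has no zero in $\mathbb{C}_{+}$ and has the form~\eqref{eq:chi} with $N=nM$. The delay $h_i$ occurs in only $n$ rows, so the exponents are sums $\sum_ik_ih_i$ with integers $0\leq k_i\leq n$. Hence $J\leq(n+1)^M\leq2^{nM}$, and all exponents are at most $S:=nMH$. The polynomial $p$ is the characteristic polynomial of $I\otimes A+\Pi^{\intercal}\otimes I+\alpha'I$. Its zeros $\mu_k$ therefore satisfy
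\[
\gamma:=\mathrm{a}(p)=\lambda+\alpha',\qquad \rho(t):=\sum_ke^{\mu_kt}=e^{\alpha't}\,\tr e^{At}\,\tr P(t).
\]
Proposition~\ref{prop:shift} gives~\eqref{eq:upM}. In proving~\eqref{eq:upS} we may assume that $\gamma>0$ and $\Sigma(\Pi)<\infty$.

\emph{Step 2: a trace inequality.} The function $\chi'/\chi$ is $O(1/(1+|s|))$ on $\mathbb{C}_{+}$, so it is the Laplace transform of a real function in $L^2(0,\infty)$. In addition, $e^{hs}(\chi'/\chi-p'/p)$ is $O(1/|s|)$ for $\re s\geq\gamma+1$. By the Paley--Wiener theorem, this $L^2$ function equals $\rho$ almost everywhere on $(0,h)$. Lemma~\ref{lem:pr} and Plancherel's identity then give
\begin{equation}\label{eq:trace}
S\int_0^hf(t)^2dt+\int_0^h\!\!\int_0^hf(t)f(v)\rho(|t-v|)\,dt\,dv\geq0
\end{equation}
for all real $f\in L^2(0,h)$. Suppose that $0<2\ell\leq t_1\leq h$ and that $\rho$ has no zero in $[t_1-2\ell,t_1]$. Taking $f=\ind_{[0,\ell]}\pm\ind_{[t_1-\ell,t_1]}$, with the sign that makes the cross term negative, we get
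\begin{equation}\label{eq:twobump}
\min_{[t_1-2\ell,t_1]}|\rho|\leq\frac S\ell+\max_{[0,\ell]}|\rho|\leq\frac{nMH}{\ell}+nMe^{\gamma\ell}.
\end{equation}

\emph{Step 3: return probabilities.} We claim that
\begin{equation}\label{eq:return}
\tr P(t)\geq e^{-\Sigma(\Pi)t/4}.
\end{equation}
We use the geometric symmetrization of Schwenk~\cite{Sch}. Let $\tilde\Pi$ have the diagonal of $\Pi$ and off-diagonal entries $\sqrt{\pi_{ij}\pi_{ji}}$. For $a\geq\max_i|\pi_{ii}|$, the trace of $(\Pi+aI)^k$ is a sum of nonnegative weights of closed walks. Pairing each walk with its reversal, the arithmetic--geometric mean inequality gives $\tr(\Pi+aI)^k\geq\tr(\tilde\Pi+aI)^k$. Hence $\tr P(t)\geq\tr e^{\tilde\Pi t}$. The Rayleigh quotient of $\tilde\Pi$ at $\operatorname{col}(\sqrt{\pi_i^{\infty}})$ is $-\sum_{i<j}(\sqrt{f_{ij}}-\sqrt{f_{ji}})^2$. This is at least $-\Sigma(\Pi)/4$, because $4(\sqrt u-\sqrt v)^2\leq(u-v)\ln(u/v)$. The claim follows.

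\emph{Step 4: choice of $t_1$ and $\ell$.} Tur\'an's second main theorem~\cite[Ch.~5]{Mon} states that, for complex $z_1,\dots,z_n$ with $\max_j|z_j|=1$ and an integer $k\geq0$,
\[
\max_{k<l\leq k+n}\Big|\sum_jz_j^{\,l}\Big|\geq2\Big(\frac{n}{8e(k+n)}\Big)^n .
\]
Let $\epsilon\in(0,1/3)$ and $k=\lceil n/\epsilon\rceil$, and denote the right-hand side by $2c_1$. Take $z_j=e^{(\lambda_j-\lambda)h/(k+n)}$, where the $\lambda_j$ are the eigenvalues of $A$. We obtain $t_1\in[(1-\epsilon)h,h]$ at which $\phi(t)=e^{-\lambda t}\tr e^{At}$ has modulus at least $2c_1$. Put
\[
\ell^{-1}=\gamma+\frac{2}{\epsilon h}+\frac{4n\|A\|}{c_1}.
\]
Then $t_1-2\ell\geq(1-2\epsilon)h$. Since $|\phi'|\leq2n\|A\|$, we also have $|\phi|\geq c_1$ on $[t_1-2\ell,t_1]$. Now~\eqref{eq:twobump} and~\eqref{eq:return} give
\[
c_1e^{(1-2\epsilon)\gamma h-\Sigma(\Pi)h/4}\leq cM\frac Hh(1+h\|A\|)(1+\gamma h),
\]
where $c$ depends only on $n$ and $\epsilon$. Take logarithms and use $\ln(1+\gamma h)\leq\epsilon\gamma h+\ln(1/\epsilon)$. Choosing $(1-3\epsilon)^{-1}=1+\varepsilon$ and letting $\alpha'\uparrow\alpha$ proves~\eqref{eq:upS}.\epf

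\begin{remark}
The proof uses one delay from each mode. The bounds therefore apply to the contiguous intervals of~\cite{DBJ}, for all transition rates and whatever method is used to find the gains. Inequality~\eqref{eq:twobump} explains the role of irreversibility: a rate far above the logarithmic level requires $\tr P(t)$ to be exponentially small at a time close to $h$.
\end{remark}

\subsection{Output-Feedback Controller Design}

We realize~\eqref{eq:avg} on a \emph{two-scale network}. Fix a minimal plant, regular delays, and $d$, $t_{*}$ and $G_j$ as in Section~\ref{sec:gate}. The mode is a pair $\sigma=(\kappa,\iota)$ of independent irreducible chains.
\begin{itemize}
\item The \emph{regime} $\kappa$ has a nonempty proper subset $\mathcal{O}$ of active states. We put $g(t)=\ind\{\kappa(t)\in\mathcal{O}\}$.
\item The \emph{jitter level} $\iota\in\{1,\dots,4n\}$ has generator $\eta\Lambda$, where $\eta\geq1$, and invariant law $\varpi$.
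\item If $\kappa\in\mathcal{O}$ and $\iota=j$, the delay lies in $[\theta_j,\theta_j+w]$ and the gain is $G_j/\varpi_j$. In all other modes the gain is zero.
\end{itemize}
All delays lie in a fixed interval $[h,H]$. The method of steps gives, along every path,
\begin{equation}\label{eq:apriori}
\|x_{t+v}\|\leq b^{\lceil v/h\rceil}\|x_t\|,\qquad b=\max_{0\leq t\leq h}\|e^{At}\|\,\Big(1+h\max_i\|BK_iC\|\Big).
\end{equation}
For $t_0\geq H$, let $\mathcal{G}(t_0)$ be the event that
\[
g=0\ \text{on }[t_0-H,t_0],\qquad g=1\ \text{on }[t_0+d,t_0+t_{*}-d],\qquad g=0\ \text{on }[t_0+t_{*},t_0+t_{*}+H].
\]

\begin{lem}\label{lem:window}
Let $H\leq t_0\leq T-t_{*}-H$. There is a random variable $D\geq0$, determined by the mode path on $[0,T]$, such that for every initial mode, initial function and admissible delay,
\[
\|x_T\|\leq c(D+w)\|x_0\|\ \text{ on }\mathcal{G}(t_0),\qquad \E[D^2\mid\kappa(\cdot)]\leq c\eta^{-2/3}.
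\]
The constant $c$ does not depend on $t_0$, $\eta$, $w$ or the regime chain.
\end{lem}

\pf Put $\xi=x(t_0)$, so that $|\xi|\leq c\|x_0\|$ by~\eqref{eq:apriori}. Measure time from $t_0$, and define
\[
\varphi_j(t)=\int_0^tg(v)\Big(\frac{\ind\{\iota(v)=j\}}{\varpi_j}-1\Big)dv,\qquad D=\max_j\max_{0\leq t\leq t_{*}}|\varphi_j(t)| .
\]
On $\mathcal{G}(t_0)$ we have $x(t)=e^{At}\xi$ for $-H\leq t\leq0$. Let $\bar x$ solve~\eqref{eq:avg} with the same $g$. On $[-H,t_{*}]$ it is bounded and Lipschitz with constant $c|\xi|$. The difference $\Delta=x-\bar x$ vanishes on $[-H,0]$ and satisfies
\[
\dot\Delta=A\Delta+\frac{g}{\varpi_{\iota}}BG_{\iota}C\big[\Delta(t-\tau)+\bar x(t-\tau)-\bar x(t-\theta_{\iota})\big]+\sum_j\dot\varphi_j\,BG_jC\bar x(t-\theta_j).
\]
When $g=1$, we have $|\bar x(t-\tau)-\bar x(t-\theta_\iota)|\leq cw|\xi|$. Integration by parts bounds the integral of the last sum over $[0,t]$ by $cD|\xi|$. Gronwall's inequality and Theorem~\ref{thm:gate} give $|x(t_{*})|=|\Delta(t_{*})|\leq c(D+w)|\xi|$. The input then vanishes for a time $H$, so $\|x_{t_{*}+H}\|\leq c(D+w)|\xi|$. The first claim follows from~\eqref{eq:apriori}.

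The function $\ind\{\cdot=j\}/\varpi_j-1$ has mean zero under $\varpi$. The expected product of its values at $\iota(v)$ and $\iota(v')$ is therefore at most $ce^{-\eta|v-v'|/c}$ in modulus, from any initial level. Hence $\E[\varphi_j(t)^2\mid\kappa(\cdot)]\leq c/\eta$ for each $t\leq t_{*}$. Since $\varphi_j$ is Lipschitz, a uniform grid of $k$ points gives $\E[D^2\mid\kappa(\cdot)]\leq c(k/\eta+k^{-2})$. Take $k=\lceil\eta^{1/3}\rceil$.\epf

We can now prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $c_{*}>0$ with the following property. For every minimal plant and all $h_0,\varepsilon>0$, there is $c_0$ such that $\alpha^{*}=\alpha^{*}(M,\Sigma,h)$ satisfies~\eqref{eq:main}, with $\omega(h)=c_0\ln(2+h)/h$, for all $M\geq1$, $\Sigma\in[0,\infty]$ and $h\geq h_0$.
\end{thm}

\pf The upper bound is Theorem~\ref{thm:upper} with $H=2h$. For the lower bound, put
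\[
L=\big\lfloor\min\{M/(12n),\,\Sigma h\}\big\rfloor .
\]
If $L=0$, then $\min\{M/(nh),\Sigma\}<12/h$. A single mode with zero gain gives $\alpha^{*}\geq-\lambda$, which suffices. Assume now that $L\geq1$.

\emph{Step 1: delays and gains.} Let $H=2h$ and $d=h/5$. Fix $\delta>0$, independent of $h$, with $\delta\|A\|<\pi$ and $3n\delta\leq h_0/5$. Take
\[
\theta_j=h+(j-1)\delta\quad(j\leq3n),\qquad \theta_{3n+j}=h+3d+(j-1)\delta\quad(j\leq n).
\]
These delays are regular and satisfy~\eqref{eq:tstar}. Let all off-diagonal entries of $\Lambda$ equal one, so that $\varpi_j=1/(4n)$.

The matrices $F$ and $G_{*}$ in Theorem~\ref{thm:gate} depend only on the plant. The first $3n$ gains solve $\sum_jG_je^{-(j-1)\delta s}\equiv e^{hs}G_{*}(s)$ modulo $\psi^3$. This is a fixed invertible linear system whose right-hand side consists of derivatives of $e^{hs}G_{*}$ at the eigenvalues of $A$. Their norms are therefore at most $(2+h)^ce^{\lambda_{+}h}$. By~\eqref{eq:F}, the other gains solve
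\[
\sum_{j\leq n}G_{3n+j}Ce^{-A(j-1)\delta}=Fe^{A\theta_{3n+1}}-\sum_{j\leq3n}G_jCe^{A(\theta_{3n+1}-\theta_j)},
\]
and can be chosen with norms at most $(2+h)^ce^{2\lambda_{+}h}$. Thus, with $c$ depending only on the plant and $h_0$,
\begin{equation}\label{eq:b}
\ln b\leq3\lambda_{+}h+c\ln(2+h).
\end{equation}

\emph{Step 2: the regime chain.} Put $T_0=t_{*}-d\in[6d,7d]$, $T=9T_0$ and $\nu=L/T_0$. Let $X(t)$ be the random walk on the integers that steps up at rate $2\nu$ and down at rate $\nu$. Take $\kappa=X\bmod3L$ and $\mathcal{O}=\{0,\dots,L-1\}$. For $w<\delta$, give the $3L$ modes with jitter level $j$ disjoint subintervals of $[\theta_j,\theta_j+w]$ of positive length. All delays then lie in $[h,2h]$. The network has $12nL\leq M$ modes and a uniform invariant law. The jitter transitions are balanced, so $\Sigma(\Pi)=\nu\ln2\leq L/h\leq\Sigma$.

\emph{Step 3: large deviations.} We may take $0\leq X(0)<3L$. Put $t_0=(6L-X(0))/\nu-d/2$. Since $H+d\leq2T_0$, we have $H\leq t_0\leq T-t_{*}-H$. Let $\mathcal{E}$ be the event that $|X(t)-X(0)-\nu t|<\nu d/2$ for all $t\leq T$. On $\mathcal{E}$,
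\[
\nu(t-t_0-d)<X(t)-6L<\nu(t-t_0).
\]
On the three intervals in the definition of $\mathcal{G}(t_0)$, this places $X-6L$ in $(-2L,0)$, $(0,L)$ and $(L,3L)$, respectively. Hence $\mathcal{E}\subset\mathcal{G}(t_0)$. For $|y|\leq1$,
\[
\ln\E\,e^{y(X(T)-X(0)-\nu T)}=\nu T\big[2(e^y-1-y)+(e^{-y}-1+y)\big]\leq3\nu Ty^2 .
\]
Doob's inequality with $y=\pm d/(12T)$ shows that $\mathcal{E}$ fails with probability at most $2e^{-\nu d^2/(48T)}$.

\emph{Step 4: the decay rate.} Let $\Gamma$ be the factor $c(D+w)$ of Lemma~\ref{lem:window} on $\mathcal{E}$, and $b^{\lceil T/h\rceil}$ otherwise. Then $\|x_T\|\leq\Gamma\|x_0\|$ for every admissible delay, and $\Gamma$ depends only on the mode path on $[0,T]$. If $\eta$ is large and $w$ is small, then for every initial mode
\[
\E\,\Gamma^2\leq3b^{2\lceil T/h\rceil}e^{-\nu d^2/(48T)}=:e^{-2\alpha T}.
\]
Multiplying the factors of consecutive windows and using the Markov property, we get $\E\|x_{kT}\|^2\leq e^{-2\alpha kT}\|x_0\|^2$. Intermediate times are covered by~\eqref{eq:apriori}. The loop therefore has mean-square decay rate
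\[
\alpha=\frac{\nu d^2}{96T^2}-\frac{\lceil T/h\rceil}{T}\ln b-\frac{\ln3}{2T}.
\]
Here $10h\leq T\leq63d$, $\nu\geq5L/(7h)$ and $L\geq\frac1{12}\min\{M/n,\Sigma h\}-1$. Together with~\eqref{eq:b}, this gives the lower bound with $c_{*}=10^{-7}$.\epf

\begin{remark}
The constants have not been optimized. The design uses at most $4n$ different nonzero gains, and these do not depend on $M$ or $\Sigma$. Its cost lies in the network: the proof takes $\eta$ and $1/w$ exponentially large in $L$.
\end{remark}

\begin{cor}
Let the plant be minimal with $\lambda>0$, and consider delays in $[h,2h]$ as $h\to\infty$.
\begin{itemize}
\item[(i)] Exponential mean-square stabilization requires more than $\lambda h/(40n)$ modes. For large $h$, it is possible on some network with at most $\lceil5n\lambda h/c_{*}\rceil$ modes and $\Sigma(\Pi)\leq5\lambda/c_{*}$.
\item[(ii)] If $\Sigma(\Pi)\leq\Sigma<4\lambda$, it requires $M\geq e^{(\lambda-\Sigma/4-o(1))h}$. For reversible networks, $M\geq e^{(\lambda-o(1))h}$.
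\item[(iii)] Exponential stabilization over $\mathcal{S}[\tau_a]$ is impossible for $h\geq40n/\lambda$, for all $M$ and $\tau_a$.
\end{itemize}
\end{cor}

\pf Part (i) follows from~\eqref{eq:upM} and the lower bound in~\eqref{eq:main}, since $\omega(h)\to0$. Part (ii) follows from~\eqref{eq:upS}, since $\varepsilon$ is arbitrary. Part (iii) is Corollary~\ref{cor:adt}.\epf

The limits of Theorem~\ref{thm:upper} do not apply to typical paths. For these, an arbitrary regime chain suffices, even a reversible one with two states, for a total of $8n$ modes.

\begin{thm}\label{thm:as}
Consider a minimal plant and a two-scale network with any regular delays, any irreducible regime chain and any irreducible $\Lambda$, under the gains above. For every $\alpha>0$, if $\eta$ is large enough and $w$ is small enough, then almost surely $\limsup_{t\to\infty}t^{-1}\ln|x(t)|\leq-\alpha$ for all initial functions and admissible delays.
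\end{thm}

\pf Take $t_0=2H$ and $T=3H+t_{*}$. The regime chain can reach any state in any positive time, and stay there for any finite time, with positive probability. So $\mathcal{G}(t_0)$ has probability at least some $2p_0>0$ from every initial regime, and $p_0$ does not depend on $\eta$ or $w$.

By Lemma~\ref{lem:window} and Markov's inequality, each window $[kT,(k+1)T]$ multiplies $\|x_t\|$ by at most $\epsilon=c(\eta^{-1/3}+w)$ on an event of conditional probability at least $p_0$ given the past. This event depends only on the mode path. By the strong law for bounded martingale differences, such windows have lower density at least $p_0$, almost surely. Applying~\eqref{eq:apriori} to the other windows, we find for $\epsilon<1$ that
\[
\limsup_{t\to\infty}\frac{\ln|x(t)|}{t}\leq\frac{p_0\ln\epsilon+\lceil T/h\rceil\ln b}{T}.
\]
The right-hand side tends to $-\infty$ as $\epsilon\to0$.\epf

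\section{Numerical Example}

We illustrate the pulse of Section~\ref{sec:gate} on the plant $\dot x=ax+u$ with any $a\in\mathbb{R}$. Three delays suffice here. Let the plant move freely until $t=0$, with $x(0)=\xi$, and then apply
\[
u(t)=-5e^{a}x(t-1)+5e^{1.2a}x(t-1.2)-\tfrac{10}{11}e^{2a}x(t-2).
\]
In the variable $z(t)=e^{-at}x(t)$, the method of steps gives
\[
\dot z(t)=-\tfrac{10}{11}\,\xi\cdot
\begin{cases}
1,&0\leq t\leq1,\\
1-5(t-1),&1\leq t\leq1.2,\\
0,&1.2\leq t\leq2 .
\end{cases}
\]
Hence $z(1.2)=\xi-\frac{10}{11}\cdot1.1\,\xi=0$, and both $x$ and $u$ vanish on $[1.2,2]$. The feedback may be turned off at any time in this interval, and the state then stays at zero.

The longest delay starts a ramp in $z$. The two shorter delays detect the ramp and cancel its slope after a time fixed by the delays themselves. By comparison, the single-delay pulse $u(t)=-ke^{a}x(t-1)$ of length $T\leq1$ leaves $z=(1-kT)\xi$, so any error in $T$ passes directly to the state.

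\section{Conclusion}

We have studied the best mean-square decay rate that mode-dependent static gains can give a minimal plant over Markovian networks with delays in $[h,2h]$. With jitter rates and interval widths unrestricted, this rate is of order $\min\{M/h,\Sigma\}$, up to an additive term logarithmic in $M$. The supervisory architecture of~\cite{DBJ} can therefore profit in proportion to its number of modes, provided that the network is far from reversible. An average dwell-time description cannot certify this growth.

Three questions remain open. We do not know whether the term $(\ln M)/h$ is attained by reversible networks with delays in $[h,2h]$. The two bounds in~\eqref{eq:main} differ in their constants and in their dependence on $n$. Finally, we have not determined the best rate under a bound on the transition rates.

\begin{thebibliography}{99}

\bibitem{DBJ} B.~Demirel, C.~Briat, M.~Johansson, Deterministic and stochastic approaches to supervisory control design for networked systems with time-varying communication delays, arXiv:1303.6837, 2013.

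\bibitem{HeM} J.~P.~Hespanha, A.~S.~Morse, Stability of switched systems with average dwell-time, in: Proc. 38th IEEE Conference on Decision and Control, 1999.

\bibitem{SBO} M.~Sadeghpour, D.~Breda, G.~Orosz, Stability of linear continuous-time systems with stochastically switching delays, IEEE Transactions on Automatic Control 64 (2019).

\bibitem{Cov} Covariance systems on Hilbert spaces, preprint, arXiv:2612.42325, Section~5.7.

\bibitem{MiM} R.~H.~Middleton, D.~E.~Miller, On the achievable delay margin using LTI control for unstable plants, IEEE Transactions on Automatic Control 52 (2007) 1194--1207.

\bibitem{KNMM} V.~L.~Kharitonov, S.-I.~Niculescu, J.~Moreno, W.~Michiels, Static output feedback stabilization: necessary conditions for multiple delay controllers, IEEE Transactions on Automatic Control 50 (2005) 82--86.

\bibitem{MVN} W.~Michiels, V.~Van~Assche, S.-I.~Niculescu, Stabilization of time-delay systems with a controlled time-varying delay and applications, IEEE Transactions on Automatic Control 50 (2005) 493--504.

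\bibitem{KaM} B.~R.~Karamched, C.~E.~Miles, Stochastic switching of delayed feedback suppresses oscillations in genetic regulatory systems, arXiv:2302.04754, 2023.

\bibitem{Ins} T.~Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, IEEE Transactions on Control Systems Technology 14 (2006) 974--977.

\bibitem{ZhF} K.-K.~Zhang, E.~Fridman, Using artificial delays for prescribed/fixed-time static output feedback control of linear systems, arXiv:2610.33878, 2026.

\bibitem{AlS} D.~Aldous, L.~Shepp, The least variable phase type distribution is Erlang, Stochastic Models 3 (1987) 467--473.

\bibitem{BaS} A.~C.~Barato, U.~Seifert, Thermodynamic uncertainty relation for biomolecular processes, Physical Review Letters 114 (2015) 158101.

\bibitem{ChL} S.~W.~Chen, D.~T.~Limmer, Entropy production bounds the accuracy of computation in Markov networks, arXiv:2608.23764, 2026.

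\bibitem{Fej} L.~Fej\'er, \"Uber die Wurzel vom kleinsten absoluten Betrage einer algebraischen Gleichung, Mathematische Annalen 65 (1908) 413--423.

\bibitem{ZHZ} S.~Zhu, Q.-L.~Han, C.~Zhang, $L_1$-stochastic stability and $L_1$-gain performance of positive Markov jump linear systems with time-delays: necessary and sufficient conditions, IEEE Transactions on Automatic Control 62 (2017).

\bibitem{Sch} A.~J.~Schwenk, Tight bounds on the spectral radius of asymmetric nonnegative matrices, Linear Algebra and its Applications 75 (1986) 257--265.

\bibitem{Mon} H.~L.~Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis, CBMS Regional Conference Series 84, American Mathematical Society, 1994.

\end{thebibliography}

\end{document}
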